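# On Robust Learning of Ferromagnetic Ising Models of Arbitrary Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Lindgren et al. [2018] showed that corrupting a fraction of the samples that is exponentially small in the width can hide the graph of an Ising model. Their examples are ferromagnets in which an edge is moved between two *locked* spins, meaning spins that almost always agree. We prove that for ferromagnets this is essentially the only obstruction.

Our algorithm uses $O(\log n)$ samples and $O(n^3\log n)$ time, and it tolerates a constant fraction of adversarial corruptions. For every ferromagnet with a given minimum edge weight, it recovers the graph up to contracting spins that are locked at a slightly lower temperature. No constant depends on the width, the degrees or the largest coupling. The main step uses sharp thresholds to show that two unlocked spins can always be nearly decoupled by deleting a bounded number of edges.

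## 1 Introduction

Can the graph of an Ising model be learned when an adversary replaces a constant fraction $\eta$ of the samples? Lindgren et al. [2018] studied this question in terms of the smallest edge weight $\alpha$ and the width $\lambda$, which is the largest total coupling at a vertex. They gave a recovery guarantee at $\eta=\alpha^2e^{-O(\lambda)}$ and an impossibility result at $\eta=\alpha e^{-\Omega(\lambda)}$. This suggests that robustness is lost at low temperature or high degree.

In their examples, however, the adversary hides very little. Each example has a group of spins that behaves like a single spin, and the two confusable graphs coincide once this group is contracted. It is not clear whether a large width lets the adversary hide more. A vertex of high degree is typically frozen once its neighbors are known. Node-wise regression therefore learns almost nothing about an edge between two such vertices, even if the two often disagree.

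We show that for ferromagnets the width plays no role. Fix $\gamma,\delta>0$, and call two spins locked if they disagree with probability less than $\delta$ after all couplings are multiplied by $1+\gamma$. We give an algorithm that tolerates a corruption rate $\eta(\alpha,\gamma,\delta)>0$ and has the following guarantees (Theorem 4 and Corollary 5).

- It finds every edge, and its graph equals the true graph after locked pairs are contracted.
- If no pair is locked, it recovers the graph exactly and estimates every coupling.
- If the locked spins form tight clusters, it finds the clusters and estimates the total coupling between any two of them.

The couplings are unknown real numbers. The degrees, the couplings and the cluster sizes may all grow with $n$.

Conversely, spins that almost always agree are an obstruction in every model that contains them (Theorem 2). Neither ferromagnetism nor the minimum edge weight can be dropped (Proposition 3).

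The result has two limitations. Our constants are explicit but very poor. Also, we prove the margin $\gamma$ necessary only for algorithms that read low-order marginals to constant accuracy, as ours does. Whether another algorithm can take $\gamma=0$ is left open.

### 1.1 Related Work

**Ising Models** The algorithms of Bresler [2015], Vuffray et al. [2016] and Klivans and Meka [2017] work on arbitrary graphs. Their sample bounds are at least exponential in the width, which is unavoidable in the worst case [Santhanam and Wainwright, 2012]. Tandon and Ravikumar [2014] allow a few vertices of high degree.

The closest work to ours is that of Anandkumar et al. [2012] and Wu et al. [2013]. They test conditional independence given small approximate separators, and they obtain the separators from assumptions on short paths and correlation decay. We use a test of the same kind, and we prove that the separators exist in every ferromagnet once the pair is unlocked. Greedy conditioning on plus spins was used by Bresler et al. [2019] for ferromagnets of bounded width.

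**Robust Estimation** Prasad et al. [2020] study Ising models under Huber contamination. Diakonikolas et al. [2021] learn them robustly in total variation under Dobrushin's condition. Goel et al. [2019] treat independent failures of coordinates at bounded width. For trees, Boix-Adserà et al. [2021] robustly learn low-order marginals with no bound on the couplings. We know of no earlier structure-recovery guarantee on general graphs whose corruption tolerance is independent of both the width and $n$.

**Sharp Thresholds and Correlation Inequalities** Talagrand [1994] and Friedgut [1998] showed that an event with a coarse threshold has influential coordinates. Graham and Grimmett [2006] extended influence inequalities to random-cluster measures. Our Lemma 7 combines their encoding with the entropy argument of Falik and Samorodnitsky [2007], so as to handle arbitrarily strong edges. Lemma 8 uses the four-replica method of Ellis and Monroe [1975]. Its upper bound also follows from the inequality of Ding et al. [2023].

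## 2 Problem Setup

Let $G=(V,E)$ be a graph with $|V|=n$. We consider the distribution

$$
P(x)\propto\exp\Big(\sum_{uv\in E}A_{uv}x_ux_v\Big),\qquad x\in\{-1,+1\}^V,
$$

and put $A_{uv}=0$ for non-edges. We make one assumption.

**A1:** Every edge satisfies $A_{uv}\ge\alpha>0$.

External fields with values in $\{0\}\cup[\alpha,\infty)$ are covered by the usual reduction. Regard them as edges to an extra spin equal to $+1$, and multiply each sample by a random sign.

**Definition** (Disagreement distance)**.** Let $\rho(u,v)=P(x_u\ne x_v)$, and let $\rho_\gamma(u,v)$ be the same probability for the couplings $(1+\gamma)A$. Write $B_s(u)=\{w:\rho(u,w)<s\}$. When $B_s(u)$ and $B_s(v)$ are disjoint, $A_s(u,v)$ denotes the total weight of the edges between them.

The function $\rho$ is a metric. Correlations in a ferromagnet increase with the couplings, so

$$
\rho_\gamma(u,v)\le\rho(u,v)\le e^{-2A_{uv}}. \tag{1}
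$$

The same monotonicity shows that the margin matters only in a narrow range of temperatures. For a fixed pair and couplings $tA$, the values of $t$ with $\rho_\gamma<\delta\le\rho$ form one interval, whose endpoints have ratio at most $1+\gamma$.

**Definition** (Contamination models)**.** A sample is *$\eta$-corrupted* if it was drawn i.i.d. from $P$ and an adversary, after seeing all of it, replaced at most an $\eta$ fraction. It is *$\eta$-contaminated* if it is i.i.d. from $(1-\eta)P+\eta Q$ for some distribution $Q$.

Our algorithm handles corrupted samples. Our indistinguishability results hold already for contaminated samples.

## 3 Inachievability Results

We use the standard link between contamination and total variation.

**Lemma 1.** *If $d_{\rm TV}(P,P')\le\eta$, then some distribution is an $\eta$-contamination of both $P$ and $P'$.*

*Proof.* The measure $(1-\eta)\max(P,P')$ has mass at most $1$. Complete it to a probability distribution. □

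The mechanism in the examples of Lindgren et al. [2018] works in every model.

**Theorem 2.** *Let $u_1v_1,\dots,u_jv_j$ be edges of total weight $a$. Let $P'$ be obtained by transferring the weight of each $u_iv_i$ to a pair $u_i'v_i'$. Then*

$$
d_{\rm TV}(P,P')\le e^{2a}\sum_i\big(\rho(u_i,u_i')+\rho(v_i,v_i')\big).
$$

*Also, increasing $A_{uv}$ by any amount changes $P$ by at most $\rho(u,v)$ in total variation.*

*Proof.* We have $P'=Pg/\mathrm E g$, where

$$
g(x)=\exp\Big(\sum_iA_{u_iv_i}(x_{u_i'}x_{v_i'}-x_{u_i}x_{v_i})\Big)\le e^{2a}.
$$

The function $g$ equals $1$ outside an event whose probability $p$ is at most the sum in the statement. Hence

$$
d_{\rm TV}(P,P')=1-\mathrm E\min\{1,g/\mathrm Eg\}\le1-\frac{1-p}{1-p+pe^{2a}}\le pe^{2a}.
$$

For an increase by $b$, use $g=e^{b(x_ux_v-1)}\le1$ in the same calculation. □

So some contraction is unavoidable, and the tolerance must tend to zero with $\delta$. The next examples explain the other hypotheses.

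**Proposition 3.** *There is an absolute constant $\delta_0>0$ such that, for every $\eta>0$ and $k\ge1$, the following pairs of models exist.*

*(a) Two Ising models on different graphs, with couplings of both signs and of magnitude at least $1$, at total variation distance at most $\eta$. Both satisfy $\delta_0\le\rho_\gamma\le1-\delta_0$ for all pairs and all $\gamma\in[0,1]$.*

*(b) Two ferromagnets, not required to satisfy A1, at total variation distance at most $\eta$. One has $A_{uv}=1$ and the other has $A_{uv}=0$. Both satisfy $\rho_1\ge\delta_0$ for all pairs.*

*(c) Two ferromagnets on different graphs whose marginals on any $k$ spins are within $\eta$ in total variation. Both satisfy A1 with $\alpha=1/2$, and $\rho\ge\delta_0$ for all pairs.*

The constructions are in Section 5 of the Appendix.

## 4 Achievable Results

Our main theorem estimates the total coupling between the spins that agree with $u$ and the spins that agree with $v$.

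**Theorem 4.** *For all $\alpha,\gamma,\delta,\varepsilon\in(0,1/2]$ there are constants $\eta,r,C>0$ with the following property. Let $P$ be any model satisfying A1. Given $N\ge C\ln(n/\xi)$ samples that are $\eta$-corrupted, Algorithm 1 runs in time $Cn^3N$. With probability at least $1-\xi$, its outputs $\hat A_{uv}\in\mathbb R\cup\{\infty\}$ satisfy:*

*(i) for every pair, $\hat A_{uv}\ge A_{uv}-\varepsilon$;*

*(ii) for every pair with $\rho_\gamma(u,v)\ge\delta$,*

$$
A_r(u,v)-\varepsilon\ \le\ \hat A_{uv}\ \le\ A_{\delta/2}(u,v)+\varepsilon .
$$

For a partition $\Pi$ of $V$, let $G/\Pi$ be the graph that joins two distinct parts when $G$ has an edge between them.

**Corollary 5.** *Take $\varepsilon\le\alpha/3$, and let $\hat G$ consist of the pairs with $\hat A_{uv}\ge\alpha/2$. With probability at least $1-\xi$, we have $G\subseteq\hat G$, and the following hold for every partition $\Pi$ such that $\rho_\gamma\ge\delta$ between different parts.*

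1. *$\hat G/\Pi=G/\Pi$.*
2. *If all parts are single vertices, then $\hat G=G$ and $|\hat A_{uv}-A_{uv}|\le\varepsilon$ for all pairs.*
3. *If all parts have $\rho$-diameter less than $r$, then $\hat A_{uv}=\infty$ exactly when $u$ and $v$ lie in the same part. Otherwise $\hat A_{uv}$ is within $\varepsilon$ of the total coupling between their parts.*

Item 1 applies to every model satisfying A1: take $\Pi$ to be the connected components of the relation $\rho_\gamma<\delta$.

The algorithm treats each pair separately. For $S\subseteq V\setminus\{u,v\}$ and signs $a,b$, define

$$
q_{ab}(S)=P(x_u=a,\ x_v=b,\ x_S=+),\qquad
L(S)=\frac14\ln\frac{q_{++}(S)\,q_{--}(S)}{q_{+-}(S)\,q_{-+}(S)} .
$$

Here $x_S=+$ means that all spins of $S$ equal $+1$. Thus $L(S)$ is the effective coupling of $u$ and $v$ when $S$ is pinned. We will see that it is never below $A_{uv}$, so the algorithm lowers it greedily. Write $\hat L$ and $\hat\rho$ for the empirical versions. The constants $R,c,s$ are set in Section 7.

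**Algorithm 1** Greedy pinning, for each pair $u,v$

1. If $\hat\rho(u,v)<2R$, return $\hat A_{uv}=\infty$.
2. Let $W=\{w:\hat\rho(u,w)\ge2R\text{ and }\hat\rho(v,w)\ge2R\}$, and let $S=\emptyset$.
3. While $|S|<s$ and some $w\in W\setminus S$ has $\hat L(S)-\hat L(S\cup\{w\})\ge2c$, add such a $w$ to $S$.
4. Return $\hat A_{uv}=\hat L(S)$.

We show that every event the algorithm examines has probability bounded below by a constant, which makes it robust. The difficulty is to show that a bounded number of pins suffices, since $u$ and $v$ may be joined by arbitrarily many disjoint paths.

### 4.1 Unlocked Spins Have Small Separators

**Theorem 6.** *Let $\alpha,\gamma,\delta,\varepsilon\in(0,1/2]$. There are*

$$
k\le\Big(\frac1{\varepsilon\delta}\Big)^{O(\ln(1/\alpha)/\gamma)}\qquad\text{and}\qquad r_0\in[k^{-O(k)},\delta],
$$

*depending only on these four parameters, with the following property. If A1 holds and $\rho_\gamma(u,v)\ge\delta$, then there is a set $T$ of at most $k$ edges such that:*

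*(i) after deleting $T$, the correlation $\mathrm E[x_ux_v]$ is at most $\varepsilon$;*

*(ii) in the original model, the endpoints of each edge of $T$ are at $\rho$-distance at least $r_0$.*

The correlation of $u$ and $v$ is the probability that they are connected in the random-cluster representation. If this probability exceeded $\varepsilon$ and no edge had much influence on it, the connection event would have a sharp threshold. Slight cooling would then lock the pair. So an influential edge exists, and we delete it and repeat. Property (ii) ensures that the separator does not pass through a cluster locked to $u$ or $v$, where pins cannot be placed.

Theorem 6 is proved in Section 6, and Theorem 4 in Section 7. In terms of $k$, the tolerance of Algorithm 1 is $\eta=\exp(-\exp(k^{O(1)}))$. Minimizing $\hat L(S)$ over all $S\subseteq W$ with $|S|\le k$ improves this to $\eta=\exp(-k^{O(1)})$, with running time $O(n^{k+2}N)$.

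## Appendix

## 5 Proof of Proposition 3

If a vertex has total coupling at most $\lambda$, then it disagrees with any other given vertex with probability at least $1/(1+e^{2\lambda})$. We use this in (b) and (c).

*(a)* Join spins $1,2,3,4$ pairwise with coupling $-\beta$. In the first model, join spin $5$ to spins $1$ and $2$ with coupling $1$. In the second, join it to spins $3$ and $4$ with coupling $-1$.

The two energies agree when $x_1+x_2+x_3+x_4=0$. This event has probability $1-O(e^{-2\beta})$ in both models, so their distance tends to zero as $\beta\to\infty$. Each of its twelve configurations has probability bounded below, uniformly in $\beta\ge1$ and $\gamma\in[0,1]$. Every pair of spins agrees in one of these configurations and disagrees in another.

*(b)* Start with a star that has center $u$, $d$ leaves and unit couplings, and add an isolated vertex $v$. The first model adds the edge $uv$ with weight $1$. The second joins $v$ to every leaf with weight $1/(d\tanh1)$.

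Relative to the starting model, the densities are proportional to $\exp(x_vx_u)$ and $\exp(x_v\bar x/\tanh1)$, where $\bar x$ is the average of the leaves. Both exponents are bounded, and $\mathrm E(\bar x/\tanh1-x_u)^2=O(1/d)$. So the distance is $O(d^{-1/2})$. Every vertex other than $u$ has total coupling at most $3$.

*(c)* Let $\ell$ be large. For $j\in\{0,1\}$, put $A_{uv}=j$. Also join $u$ and $v$ by $2^\ell$ internally disjoint paths of length $\ell$, whose edges have coupling $\operatorname{artanh}\theta_j$, where

$$
\theta_j=\big(\tanh((2-j)2^{-\ell})\big)^{1/\ell}=\tfrac12+O(1/\ell).
$$

In both models the effective coupling of $u$ and $v$ is $j+2^\ell\operatorname{artanh}(\theta_j^\ell)=2$, and every other vertex has bounded total coupling. This gives $\rho\ge\delta_0$ and shows that $(x_u,x_v)$ has the same law in both.

Given $(x_u,x_v)$, the paths are independent Markov bridges. The probability of an assignment to $k$ other spins is therefore a product of $O(k)$ factors $((1\pm\theta_j^i)/2)^{\pm1}$. For $\theta\le2/3$, the logarithms of these factors are Lipschitz in $\theta$, uniformly in $i\ge1$. So the two marginals differ by $O(k/\ell)$. □

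## 6 Proof of Theorem 6

The random-cluster measure with couplings $K_e$ is

$$
\phi(\omega)\propto2^{\#\text{clusters}(\omega)}\prod_e(e^{2K_e}-1)^{\omega_e},\qquad\omega\in\{0,1\}^E .
$$

An edge is open if $\omega_e=1$, and clusters are the components of the open subgraph. We use the following standard facts [Grimmett, 2006, Chapters 1–3].

**F1.** Giving each cluster an independent uniform sign produces the Ising model. In particular, $\mathrm E[x_ux_v]=\phi(u\leftrightarrow v)=1-2\rho(u,v)$.

**F2.** Given all other edges, $e$ is open with probability $1-e^{-2K_e}$ if its endpoints are connected without it. Otherwise it is open with the smaller probability $\tanh K_e$. Conditioning $e$ to be closed is the same as deleting it.

**F3.** Increasing functions of $\omega$ are positively correlated. Their expectations are nondecreasing in each coupling. Their conditional expectations given a set of edges are nondecreasing in the states of those edges.

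**Lemma 7.** *Suppose that $K_e\ge\alpha$ for all edges, where $\alpha\le1$. Let $f$ be the indicator of an increasing event with $\operatorname{Var}f>0$. Put $C_e=\operatorname{Cov}(f,\omega_e)$ and $z=\sum_e(1+K_e)C_e/\operatorname{Var}f$. Then*

$$
\max_eC_e\ge\tfrac14\exp\big(-(3+\ln(1/\alpha))\,z\big).
$$

*Proof.* Number the edges. Generate $\omega$ from independent uniform variables $U_i$ by setting $\omega_i=1[U_i>1-\pi_i]$, where $\pi_i=\phi(\omega_i=1\mid\omega_{<i})$. By F3, $f$ is increasing in each $U_i$. Its martingale differences are $d_i=(\omega_i-\pi_i)g_i$, where

$$
g_i=\mathrm E[f\mid\omega_{<i},\omega_i=1]-\mathrm E[f\mid\omega_{<i},\omega_i=0]\ge0 .
$$

Let $c_i=\mathrm E[\pi_i(1-\pi_i)g_i]$, so that $\mathrm E|d_i|=2c_i$. By the law of total covariance and F3,

$$
C_i=c_i+\operatorname{Cov}\big(\mathrm E[f\mid\omega_{<i}],\pi_i\big)\ge c_i .
$$

Write $\operatorname{Var}_j$ for variance over $U_j$ alone. With the other $U_i$ fixed, $f$ and all the $d_i$ depend on $U_j$ only through the Bernoulli$(\pi_j)$ variable $\omega_j$. Since $f$ is Boolean and increasing, $\mathrm E\operatorname{Var}_jf=c_j$. Averaging over $U_j$ commutes with the martingale projections, so orthogonality gives

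$$
\sum_i\mathrm E\operatorname{Var}_jd_i=\mathrm E\operatorname{Var}_jf=c_j .
$$

Let $\operatorname{Ent}Y=\mathrm E[Y\ln Y]-\mathrm EY\ln\mathrm EY$. We use two facts from Boucheron et al. [2013, Chapters 4–5]. Entropy is subadditive over independent coordinates. For a function $h$ of a Bernoulli$(\pi)$ variable,

$$
\operatorname{Ent}(h^2)\le y\coth(y/2)\operatorname{Var}h\le(2+y)\operatorname{Var}h,\qquad y=\Big|\ln\frac{\pi}{1-\pi}\Big| .
$$

By F2, the odds $\pi_j/(1-\pi_j)$ lie between $(e^{2K_j}-1)/2\ge\alpha$ and $e^{2K_j}$. So $2+y\le\ell(1+K_j)$ for $\ell=2+\ln(1/\alpha)$. Consequently

$$
\sum_i\operatorname{Ent}(d_i^2)\le\ell\sum_j(1+K_j)c_j\le\ell z\operatorname{Var}f .
$$

In the other direction, Jensen's inequality gives $\operatorname{Ent}(d^2)\ge\mathrm Ed^2\ln\big(\mathrm Ed^2/(\mathrm E|d|)^2\big)$. We have $\sum_i\mathrm Ed_i^2=\operatorname{Var}f$ and $\sum_ic_i^2\le z\operatorname{Var}f\cdot\max_eC_e$. The log-sum inequality therefore yields

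$$
\sum_i\operatorname{Ent}(d_i^2)\ge\operatorname{Var}f\cdot\ln\frac{\operatorname{Var}f}{4\sum_ic_i^2}\ge\operatorname{Var}f\cdot\ln\frac1{4z\max_eC_e}.
$$

Hence $\max_eC_e\ge e^{-\ell z}/(4z)\ge e^{-(\ell+1)z}/4$. □

*Proof of Theorem 6.* Set

$$
\Lambda=\ln\frac1{\varepsilon\delta},\quad Z=\frac{2\Lambda}\gamma,\quad m=\tfrac14e^{-2Z(3+\ln(1/\alpha))},\quad k=\Big\lceil\frac{4\Lambda}{m^2}\Big\rceil,\quad r_0=(m/4)^k .
$$

Let $f=1[u\leftrightarrow v]$. Let $F_T(t)$ be its expectation on $G\setminus T$ with couplings $tA$, for $t\in[1,1+\gamma]$. By F3, $F_T(t)$ is nondecreasing in $t$, nonincreasing in $T$, and at most $1-2\delta$. Start with $T=\emptyset$. While $F_T(1)>\varepsilon$, add an edge to $T$ as follows.

*Choosing a temperature.* The function $g=\ln(F_T/(1-F_T))$ is nondecreasing and grows by at most $\Lambda$ on $[1,1+\gamma]$. Let $t$ minimize $g(t)-Zt$ on this interval. Comparison with the right endpoint gives $Z(1+\gamma-t)\le\Lambda$, so $t\ge1+\gamma/2$. Minimality also gives

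$$
g(t)-g(t')\le Z(t-t')\quad\text{for }1\le t'\le t, \tag{2}
$$

and hence $g'(t)\le Z$.

*Choosing an edge.* Put $K_e=tA_e$. Differentiating the random-cluster weights gives

$$
tF_T'(t)=\sum_e\frac{2K_e}{1-e^{-2K_e}}\,C_e\ge\sum_e(1+K_e)C_e .
$$

So Lemma 7 applies with $z\le tg'(t)\le2Z$, and some edge $e$ has $C_e\ge m$. This is the edge we add.

*Bounding the number of steps.* By F2,

$$
F_T(t)-F_{T\cup\{e\}}(t)=C_e/\phi(\omega_e=0)\ge m .
$$

The interval $[t-m/Z,t]$ lies in $[1,1+\gamma]$. On it, (2) shows that $F_T$ varies by at most $m/4$, while $F_{T\cup\{e\}}$ is at most its value at $t$. So $F_T-F_{T\cup\{e\}}\ge m/2$ throughout this interval.

Each step therefore lowers $\int_1^{1+\gamma}F_T$ by at least $m^2/(2Z)$. The integral lies in $[0,\gamma]$, so there are at most $2Z\gamma/m^2\le k$ steps. This proves (i).

*The chosen edges are not locked.* Consider the step at which $e$ is chosen. Put $p=1-e^{-2K_e}$ and $\pi=\tanh K_e$, and write $C_e=\mathrm E[(f-\mathrm Ef)(\omega_e-p)]$. Let $Q$ be the event that the endpoints of $e$ are not connected without $e$.

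Outside $Q$, the value of $f$ does not depend on $\omega_e$, and $\omega_e-p$ has conditional mean zero given the other edges. Hence

$$
m\le C_e\le\phi(Q)\big(\pi(1-p)+(1-\pi)p\big)\le2\phi(Q)(1-\pi).
$$

The product $\phi(Q)(1-\pi)$ is the probability that the endpoints are disconnected. By F1 and F3, they disagree with probability at least $m/4$ on $G\setminus T$ with couplings $A$. By (1), this also gives $e^{-2A_e}\ge m/4$.

Restoring an edge $e'$ multiplies the probability of any spin configuration by at least $e^{-2A_{e'}}$. This factor is at least $m/4$ for each of the at most $k-1$ edges chosen earlier. So the endpoints of $e$ disagree with probability at least $(m/4)^k$ in the original model. This proves (ii). □

## 7 Proof of Achievability

We also use the FKG inequality for spins.

**F4.** In a ferromagnet with arbitrary external fields, increasing functions of the spins are positively correlated. Their conditional expectations given a set of spins are nondecreasing in those spins.

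Fix $u\ne v$. All pinned sets below avoid $u$ and $v$. For $w\notin S\cup\{u,v\}$, write

$$
\pi_{ab}=P(x_w=+\mid x_u=a,\ x_v=b,\ x_S=+).
$$

Define the influences $I_u(w\mid S)=\pi_{+-}-\pi_{--}$ and $I_v(w\mid S)=\pi_{-+}-\pi_{--}$, which are nonnegative by F4. Since $q_{ab}(S\cup\{w\})=q_{ab}(S)\pi_{ab}$,

$$
L(S)-L(S\cup\{w\})=\frac14\ln\frac{\pi_{+-}\pi_{-+}}{\pi_{++}\pi_{--}} . \tag{3}
$$

**Lemma 8.** *Let $M_S$ be the correlation of $x_u$ and $x_v$ in the zero-field model with the vertices of $S$ deleted. Then*

$$
A_{uv}\le L(S)\le\operatorname{artanh}M_S,\qquad L(S)-L(S\cup\{w\})\ge\tfrac14I_u(w\mid S)\,I_v(w\mid S).
$$

*Proof.* Deleting the edge $uv$ lowers $L(S)$ by exactly $A_{uv}$, and the result is nonnegative by F4. This proves the first inequality.

Given $x_u=a$, $x_v=b$ and $x_S=+$, the remaining spins form a ferromagnet with fields $h_w+aA_{uw}+bA_{vw}$, where $h_w=\sum_{w'\in S}A_{ww'}$. Let $Z_{ab}(h)$ be its partition function. Then

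$$
L(S)=A_{uv}+\tfrac14\sum_{a,b}ab\ln Z_{ab}(h).
$$

For any $h\ge0$, take independent samples $y^{ab}$ from these four ferromagnets. At each site apply the orthogonal transformation

$$
(z^0,z^1,z^2,z^3)=\tfrac12\sum_{a,b}(1,\ a,\ b,\ -ab)\,y^{ab}.
$$

Relative to uniform spins, the joint density is proportional to

$$
\exp\Big(\sum_{ww'}A_{ww'}\sum_{i=0}^3z_w^iz_{w'}^i+2\sum_w\big(h_wz_w^0+A_{uw}z_w^1+A_{vw}z_w^2\big)\Big).
$$

Under uniform spins, each $z_w$ is uniform on sixteen points: the eight vectors $\pm2e_i$, and the eight sign vectors whose coordinates have product $+1$. All mixed moments of this law are nonnegative. Expanding the exponential therefore gives $\mathrm Ez_w^3\ge0$, that is,

$$
\sum_{a,b}ab\,\mathrm Ey_w^{ab}\le0 . \tag{4}
$$

The left side of (4) is the derivative of $\sum ab\ln Z_{ab}$ in $h_w$. So $L(S)$ is at most its value at $h=0$, which is $\operatorname{artanh}M_S$.

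Inequality (4) also says that $\pi_{++}\le\pi_{+-}+\pi_{-+}-\pi_{--}$. Hence

$$
\pi_{+-}\pi_{-+}-\pi_{++}\pi_{--}\ge(\pi_{+-}-\pi_{--})(\pi_{-+}-\pi_{--}).
$$

The last claim follows from (3), because $\ln(X/Y)\ge X-Y$ for $0<Y\le X\le1$. □

Call $S$ *$R$-distant* if $\rho(u,w)\ge R$ and $\rho(v,w)\ge R$ for all $w\in S$.

**Lemma 9.** *If $\rho(u,v)\ge R$ and $S$ is $R$-distant, then $q_{ab}(S)\ge R^{2|S|+2}$ for all $a,b$.*

*Proof.* Consider the $2|S|+1$ decreasing events $u\not\leftrightarrow v$, $u\not\leftrightarrow w$ and $v\not\leftrightarrow w$, for $w\in S$. By F1 and F3, they all hold with probability at least $(2R)^{2|S|+1}$. In that case the cluster signs produce the required values with probability at least $2^{-|S|-2}$. Finally, $R\le1/2$. □

The next lemma shows that if a small set of pins helps, then a single pin helps. Its bound does not depend on the set that is already pinned.

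**Lemma 10.** *Suppose that $\rho(u,v)\ge R$, and that $S^*$ is $R$-distant with $|S^*|\le k$. Put $\kappa=R^{2k+2}$. For any $S$ with $\Delta=L(S)-L(S\cup S^*)>0$, some $w\in S^*\setminus S$ satisfies*

$$
L(S)-L(S\cup\{w\})\ge4\kappa^4\Delta^2/k^2 .
$$

*Proof.* We may assume that $S^*$ and $S$ are disjoint. Let $Y\subset S^*$ and $w\in S^*\setminus Y$. By F4 and Lemma 9, for all $a,b$,

$$
P(x_Y=+\mid x_u=a,x_v=b,x_S=+)\ge P(x_Y=+\mid x_u=x_v=-)\ge\kappa . \tag{5}
$$

In the same way, $P(x_w=+\mid x_u=x_v=-,\ x_{S\cup Y}=+)\ge\kappa$.

Condition on $x_v=-$ and $x_S=+$, and add a field at $u$ that makes $x_u$ unbiased. Call the resulting measure $\nu$, and let $\chi_u,\chi_w$ be the indicators of $x_u=+$ and $x_w=+$. The law of total covariance and F4 give

$$
\tfrac14I_u(w\mid S)=\operatorname{Cov}_\nu(\chi_u,\chi_w)\ge\nu(x_Y=+)\operatorname{Cov}_\nu(\chi_u,\chi_w\mid x_Y=+).
$$

With $p_\pm=\nu(x_Y=+\mid x_u=\pm)$, the right side equals

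$$
\frac{p_+p_-}{2(p_++p_-)}\,I_u(w\mid S\cup Y).
$$

By (5) the fraction is at least $\kappa/4$. So $I_u(w\mid S\cup Y)\le I_u(w\mid S)/\kappa$, and likewise for $v$.

Now apply (3) with pinned set $S\cup Y$. Since $\pi_{++}\ge\max(\pi_{+-},\pi_{-+})$ and $\pi_{--}\ge\kappa$,

$$
L(S\cup Y)-L(S\cup Y\cup\{w\})\le\frac14\ln\frac{\min(\pi_{+-},\pi_{-+})}{\pi_{--}}\le\frac{\min\{I_u(w\mid S),I_v(w\mid S)\}}{4\kappa^2}.
$$

Add the vertices of $S^*$ one at a time and sum these bounds. For some $w$, both influences given $S$ are at least $4\kappa^2\Delta/k$. Lemma 8 completes the proof. □

*Proof of Theorem 4.* Take $k$ and $r_0$ from Theorem 6 with accuracy $\varepsilon/4$. Set

$$
R=\frac{r_0}8,\qquad\kappa=R^{2k+2},\qquad c=\frac{\kappa^4\varepsilon^2}{9k^2},\qquad s=\Big\lceil\frac{\ln(1/R)}c\Big\rceil,
$$

$$
\tau=\frac{cR^{2s+2}}4,\qquad\eta=\frac\tau2,\qquad r=\frac{\tau\alpha\delta^2}{8\ln(2/\delta)} .
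$$

For each pair, the algorithm scans at most $n$ vertices in each of at most $s$ rounds. This gives the running time.

*Estimation.* There are at most $(2n+1)^{s+2}$ events that prescribe the values of at most $s+2$ spins. By Hoeffding's inequality, for large enough $C$ all their clean frequencies are within $\tau/2$ of their probabilities, with probability at least $1-\xi$. Corruption changes each frequency by at most $\eta$.

From now on we assume that all observed frequencies are within $\tau$ of the truth. In particular $|\hat\rho-\rho|\le2\tau\le R/2$.

If step 1 returns $\infty$, then (i) is trivial and $\rho(u,v)<3R<\delta$, so (ii) does not apply. Otherwise $\rho(u,v)\ge R$ and $W$ is $R$-distant. Moreover, $W$ contains every vertex outside $B_{3R}(u)\cup B_{3R}(v)$. By Lemma 9, each $q_{ab}(S)$ with $S\subseteq W$ and $|S|\le s$ is estimated with relative error at most $c/4$. For these sets,

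$$
|\hat L(S)-L(S)|\le c/2 . \tag{6}
$$

Together with Lemma 8, this proves (i).

*Termination.* By (6), each added vertex lowers $L$ by at least $c$. We have $L\ge0$ and $L(\emptyset)\le\frac12\ln(1/R)$, so the loop stops with $|S|<s$. For the final set $S$, therefore,

$$
L(S)-L(S\cup\{w\})<3c\qquad\text{for all }w\in W\setminus S. \tag{7}
$$

*The upper bound in (ii).* Let $T$ be the separator of Theorem 6. From each edge of $T$ that meets $W$, choose one endpoint in $W$, and let $S^*$ be the set of chosen vertices. Let $T'$ consist of the other edges of $T$.

An edge of $T'$ has both endpoints in $B_{3R}(u)\cup B_{3R}(v)$. They cannot lie in the same ball, because their distance is at least $r_0>6R$. Since $3R\le\delta/2$, the total weight $a'$ of $T'$ is at most $A_{\delta/2}(u,v)$.

Deleting $T'$ multiplies each of the four unnormalized sums in the definition of $L$ by a factor in $[e^{-a'},e^{a'}]$. It therefore changes $L$ by at most $a'$. Deleting both $T'$ and the vertices of $S\cup S^*$ removes every edge of $T$. By Lemma 8 and F3,

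$$
L(S\cup S^*)\le a'+\operatorname{artanh}(\varepsilon/4)\le A_{\delta/2}(u,v)+\varepsilon/3 . \tag{8}
$$

If $L(S)-L(S\cup S^*)$ were at least $\varepsilon/3$, Lemma 10 would give a vertex that lowers $L(S)$ by at least $4c$. This contradicts (7). Hence

$$
\hat A_{uv}\le L(S)+c/2\le A_{\delta/2}(u,v)+\varepsilon .
$$

*The lower bound in (ii).* Let $H$ be the set of edges between $B_r(u)$ and $B_r(v)$, and put $b=\frac12\ln(2/\delta)$. The endpoints of each edge of $H$ are at distance at least $\delta-2r\ge\delta/2$. By (1), each such edge has weight at most $b$.

If $H$ has total weight more than $b$, choose $H'\subseteq H$ with total weight in $(b,2b]$. Otherwise let $H'=H$. In either case $|H'|\le2b/\alpha$. Transfer all the weight of $H'$ to the pair $uv$, and call the new model $P'$. By Theorem 2,

$$
d_{\rm TV}(P,P')\le e^{4b}\cdot\frac{2b}\alpha\cdot2r=\tau .
$$

In the first case, (1) applied to $P'$ gives $\rho(u,v)\le e^{-2b}+\tau<\delta$, a contradiction. So $H'=H$, and $P'$ has coupling $A_r(u,v)$ on $uv$.

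By Lemma 8, the value $L'(S)$ computed under $P'$ is at least $A_r(u,v)$. The calculation behind (6) gives $|L'(S)-L(S)|\le c/2$. Therefore $\hat A_{uv}\ge A_r(u,v)-c\ge A_r(u,v)-\varepsilon$. □

For the exhaustive variant in Section 4.1, take $s=k$ and $c=\varepsilon/3$ in the definition of $\tau$. The upper bound follows from (6) and from (8) with $S=\emptyset$. The lower bounds hold for every candidate set, by the same arguments.

*Proof of Corollary 5.* By Theorem 4(i), every edge has $\hat A_{uv}\ge2\alpha/3$, so $G\subseteq\hat G$. Since $\rho\ge\rho_\gamma$, each ball $B_{\delta/2}(u)$ lies inside the part that contains $u$.

If an edge $uv$ of $\hat G$ joins two different parts, then Theorem 4(ii) gives $A_{\delta/2}(u,v)\ge\alpha/6>0$. So $G$ has an edge between the same parts, which proves item 1.

In items 2 and 3, both $B_r(u)$ and $B_{\delta/2}(u)$ equal the part that contains $u$. The two sides of Theorem 4(ii) then involve the same total coupling. Finally, $\hat\rho<r+R/2<2R$ within a part, and $\hat\rho\ge\delta-R/2\ge2R$ between parts. So step 1 of the algorithm identifies the partition. □
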